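\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\td}{\tilde d}
\newcommand{\tN}{\tilde N}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\hr}{\widehat r}
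\newcommand{\hQ}{\widehat Q}
\newcommand{\hv}{\widehat v}

\title{Preference-Based Fitted Q-Evaluation:\\ A Short Sample Complexity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rewards are not observed, a policy can be evaluated by fitting a reward network to human comparisons and passing it to fitted Q-evaluation. Li, Ji, Chen and Wang (2024) bounded the error of this procedure on a low-dimensional state-action manifold. We give a short proof in which one elementary exponential-moment inequality handles both stages, and only the standard ReLU approximation theorems are imported. The proof also improves the exponent in the number of comparisons. The bound is false under its printed hypotheses alone. The original argument tacitly uses two more, one on the smoothness of the reward feature and one on the compatibility of the two stages. We prove the bound under relaxed forms of these hypotheses. Counterexamples show that neither can be dropped and that our form of the first is sharp.
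\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), the learner sees which of several options a person prefers, but never the reward behind that choice. To evaluate a policy from offline data, it is natural to estimate the reward by maximum likelihood and then run fitted Q-evaluation (FQE) with the estimate.

\citet{li2024} study this procedure with deep ReLU networks. Given $K$ transitions and $n=K_{HF}$ comparisons at each of $H$ steps, their main result (Theorem 4.6) asserts that
\begin{equation}\label{eq:target}
\E|\hv^\pi-v^\pi|\lesssim H\kappa_1\Big(K^{-\frac{\alpha}{2\alpha+d}}+\sqrt{D/K}\Big)\log^{3/2}K
+H(\kappa_1+\kappa_2)\,n^{-\frac{\ta}{2\ta+2\td}}\log^{3/2}K .
\end{equation}
Here $d$ and $D$ are the intrinsic and ambient dimensions, $\td$ is the dimension of a reward feature, $\alpha$ and $\ta$ are smoothness indices, and $\kappa_1,\kappa_2$ measure distribution shift.\footnote{The last logarithm is printed as $\log K^{3/2}$. We obtain the second term with no logarithm, so the reading does not matter.}

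Their proof develops a separate theory for each stage. For the reward, it bounds a Hellinger distance by bracketing, passes to total variation, integrates a tail bound and inverts the softmax. For FQE, it splits the risk into empirical and generalization errors and imports a regression lemma for each. We know of no other proof.

\paragraph{Our results.} We analyze the same algorithm, with the same network sizes and shift coefficients.
\begin{itemize}
\item \emph{One inequality serves both stages.} Each stage minimizes an excess loss whose second moment is at most a multiple of its mean. Lemma~\ref{lem:erm}, proved in a few lines, turns this into a risk bound and replaces all the steps listed above. The exponent of $n$ improves from $\ta/(2\ta+2\td)$ to $\ta/(2\ta+\td)$ when the feature is smooth enough. The transition data may also be dependent across steps.
\item \emph{The printed statement needs two further hypotheses.} As printed, \eqref{eq:target} is false (Proposition~\ref{prop:counter}), so we do not prove it verbatim. Two steps of the original proof do not follow from its assumptions. We prove \eqref{eq:target} under conditions that cover what those steps require, namely \eqref{eq:star} and Assumption~\ref{ass:compat}. The first is sharp. The second cannot be omitted, although we do not claim it is the weakest possible.
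\end{itemize}

\subsection{Related Work}

\paragraph{Reward learning from preferences.} Curvature of the choice likelihood is used by \citet{zhu2023} for linear rewards and by \citet{luo2025} for neural rewards. We use it in the same way.

\paragraph{Off-policy evaluation.} The closest predecessor of \citet{li2024} is \citet{ji2023}, which treats neural FQE on manifolds with observed rewards. The restricted $\chi^2$-divergence comes from \citet{duan2020}. Error propagation along the Bellman recursion is classical \citep{munos2008}, as is a union bound over pairs of value functions \citep{chen2019}. Under different assumptions, \citet{wang2024} obtain faster rates for linear sieves, and \citet{laan2025} avoid Bellman completeness by reweighting. Both assume observed rewards.

\paragraph{Fast rates for neural networks.} Lemma~\ref{lem:erm} is not new. It is a version of the standard fast-rate argument under a Bernstein condition \citep{barron1991,bartlett2006,erven2015}. \citet{farrell2021} already treat square and logistic losses together for neural networks, using localized Rademacher complexities. Our approximation tools, and the rounding argument in Lemma~\ref{lem:cover}, are those of \citet{schmidt2020} and \citet{chen2022}. What we add is the reduction of the two-stage analysis to these elementary pieces, and the counterexamples.

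\paragraph{Notation.} We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The number $\cN(\cC,\delta)$ is the least size of a subset of $\cC$ that is a $\delta$-net in the supremum norm. Throughout, $K,n\ge2$. Constants in $\lesssim$ may depend on the smoothness indices, on $d,\td,B,B',c_0,\tau,\tilde\tau$ below, and on the reach, area and atlas of the manifold. They may also depend polynomially on $\log D$ and $\log H$, as in \citet{li2024}.

\section{Preliminaries}

\subsection{Markov Decision Process}

The process has state-action space $\cX=\mathcal S\times\mathcal A$, horizon $H$, initial distribution $\xi$, transition kernels $P_h$ and rewards $r_h:\cX\to[0,1]$. Let $q_h^\pi$ be the law of $(s_h,a_h)$ under the target policy $\pi$, and put
\[
\cP_hf(x)=\iint f(s',a)\,\pi_{h+1}(da\mid s')\,P_h(ds'\mid x),
\]
with $\pi_{H+1}$ arbitrary. The action values satisfy $Q_{H+1}=0$ and $Q_h=r_h+\cP_hQ_{h+1}\in[0,H]$. The value to be estimated is $v^\pi=\int Q_1\,dq_1^\pi$.

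\subsection{H\"older Functions on Manifolds}

The space $\cX$ will be a smooth compact submanifold of $\R^D$. Fix a finite atlas of tangent-space projections whose inverses extend smoothly beyond the closures of their domains. Let $\gamma=k+l$, where $k\ge1$ is an integer and $l\in(0,1]$. The norm $\|f\|_{\cH^\gamma}$ is the maximum, over charts, of the supremum norms of the derivatives of order at most $k$ and the $l$-H\"older constants of those of order $k$. Its unit ball is $\cH^\gamma(\cX)$, and we use the same notation on cubes. As in Definition 2.2 of \citet{li2024}, smoothness indices thus lie in $(1,\infty)$.

\subsection{ReLU Neural Network Class}\label{sec:relu}

Let $\cE(R,\tau,L,p,I)$ consist of the functions, bounded by $R$ on $\cX$, that are computed by an $L$-layer ReLU network of width at most $p$ with at most $I$ nonzero weights and biases, all in $[-\tau,\tau]$. The width includes the input layer. Like the original proof, ours takes ReLU approximation as known.

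\begin{theorem}[ReLU approximation]\label{thm:approx}
Let $\gamma>1$ and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] \textup{\citep[Theorem 1]{chen2022}} Under Assumption~\ref{ass:manifold}, every $f\in\cH^\gamma(\cX)$ is uniformly within $\epsilon$ of a network with depth $O(\log(D/\epsilon))$, width $O(\epsilon^{-d/\gamma}+D)$, and $O(\epsilon^{-d/\gamma}\log(1/\epsilon)+D\log(D/\epsilon))$ nonzero parameters of magnitude $O(1)$.
\item[(ii)] \textup{\citep[Theorem 5]{schmidt2020}} Every $f\in\cH^\gamma([0,1]^{\td})$ is uniformly within $\epsilon$ of a network with depth $O(\log(1/\epsilon))$, width $O(\epsilon^{-\td/\gamma})$, and $O(\epsilon^{-\td/\gamma}\log(1/\epsilon))$ nonzero parameters in $[-1,1]$.
\end{enumerate}
The constants depend on $\gamma,d,B$ and the reach, area and atlas of $\cX$ in (i), and on $\gamma,\td$ in (ii).
\end{theorem}

Say that a network has \emph{size $m$} if its depth is $\lesssim\log 2m$, its width is $\lesssim m+D$, and it has $\lesssim(m+D)\log2m$ nonzero parameters, all in $[-1,1]$. The usual operations preserve size.
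\begin{itemize}
\item The identity $t=t_+-(-t)_+$ lets us pad depth, add two networks, and compose networks through $\td$ values. Clipping to $[a,b]$ is the map $t\mapsto a+(t-a)_+-(t-b)_+$.
\item Multiplying the output by $\lambda\ge1$ costs $O(\log2\lambda)$ layers of bounded width, by repeated doubling. In particular, we can rescale in order to clip to $[-H,H]$.
\item Parameters bounded by a constant $c>1$ can be brought into $[-1,1]$. Divide the weights of layer $j$ by $c$ and its biases by $c^j$, then multiply the output by $c^L$.
\end{itemize}
Thus a network of size $m$ approximates $f:\cX\to\R$ uniformly within $\lambda m^{-\gamma/d}$ whenever $\|f\|_{\cH^\gamma}\le\lambda\lesssim H$. On $[0,B']^{\td}$ the error is $\lesssim\lambda m^{-\gamma/\td}$.

\section{Preference-Based Fitted Q-Evaluation}

At step $h$ we observe $K$ i.i.d.\ transitions $(x_k,s_k')$, where $x_k\sim\mu_h:=q_h^{\pi_0}$ for a behavior policy $\pi_0$ and $s_k'\sim P_h(\cdot\mid x_k)$. We also observe $n$ i.i.d.\ labeled pairs $(x^{(1)},x^{(2)})$, each member of which has law $\eta_h$. The preference data are independent of the transition data.

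\begin{assumption}[Preference model]\label{ass:pref}
There is a known anchor $x_h^f\in\cX$ with $r_h(x_h^f)=0$. The label selects one of $x^{(1)},x^{(2)},x_h^f$, with probabilities proportional to $\exp r_h(\cdot)$.
\end{assumption}

\paragraph{The algorithm of \citet{li2024}.} Given network classes $\cG$ and $\cF$, set $\hQ_{H+1}=0$. For $h=H,\dots,1$:
\begin{enumerate}
\item Let $\widehat g_h\in\cG$ maximize the likelihood of the labels, and put $\hr_h=\widehat g_h-\widehat g_h(x_h^f)$.
\item Let $\hQ_h\in\cF$ minimize
$\sum_{k=1}^K\big(f(x_k)-\hr_h(x_k)-\int\hQ_{h+1}(s_k',a)\,\pi_{h+1}(da\mid s_k')\big)^2$.
\end{enumerate}
The output is $\hv^\pi=\int\hQ_1\,dq_1^\pi$. Ties are broken by any measurable rule that depends only on the optimization problem.

\section{Main Results}

We begin with the structural assumptions of \citet{li2024}. Fix a constant $c_0\ge1$.

\begin{assumption}[Low-dimensional state-action space]\label{ass:manifold}
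$\cX\subset[-B,B]^D$ is a smooth closed $d$-dimensional submanifold with reach $\omega>0$.
\end{assumption}

\begin{assumption}[Bellman completeness]\label{ass:complete}
$\|\cP_hf\|_{\cH^\alpha}\le c_0H$ for all $h$ and all $f\in\cF$.
\end{assumption}

\begin{assumption}[Reward feature]\label{ass:reward}
$r_h=f_h\circ\psi_h$, where $f_h\in\cH^{\ta}([0,B']^{\td})$ and each coordinate of $\psi_h:\cX\to[0,B']^{\td}$ lies in $\cH^\beta(\cX)$.
\end{assumption}

The original assumptions are the special case with radius $1$ in place of $c_0H$, and with $\beta=\ta$. We allow a radius of order $H$ because $\cP_h$ preserves constants.

Put $N=K^{d/(2\alpha+d)}$ and $\tN=n^{\td/(2\ta+\td)}$. Rounding sizes up to integers, take
\begin{align*}
\cG&=\cE\big(1,\ \tilde\tau,\ C_1\log n,\ C_1(\tN+D),\ C_1(\tN+D)\log n\big),\\
\cF&=\cE\big(H,\ \tau,\ C_2\log K,\ C_2(N+D),\ C_2(N+D)\log K\big).
\end{align*}
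Here $\tau,\tilde\tau\ge1$ are any constants, for instance the original choices $\max\{B,1,\sqrt d,\omega^2\}$ and $\max\{B,1,\td^{1/2},\omega^2\}$. The factors $C_1,C_2\lesssim1$ are chosen sufficiently large, in that order.

\citet{li2024} prescribe widths $O(\tN)$ and $O(N)$. These must accommodate the $D$ inputs, as the covering bound they quote requires, and then the classes above are theirs. In particular their setting has $D\lesssim\tN$. Adding $D$ explicitly lets us treat every ambient dimension. Our rates are
\[
\varepsilon=\Big(K^{-\frac{\alpha}{2\alpha+d}}+\sqrt{D/K}\Big)\log^{3/2}K,\qquad
\te=\Big(n^{-\frac{\ta}{2\ta+\td}}+\sqrt{D/n}\Big)\log^{3/2}n+\tN^{-\beta/d}.
\]

\begin{theorem}[Reward convergence rate]\label{thm:reward}
Under Assumptions~\ref{ass:pref}, \ref{ass:manifold} and \ref{ass:reward}, for every $h$,
\begin{equation}\label{eq:reward}
\E\|\hr_h-r_h\|_{\eta_h}^2\ \lesssim\ \inf_{g\in\cG}\|g-r_h\|_\infty^2+\frac{(\tN+D)\log^3n}{n}\ \lesssim\ \te^{\,2}.
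\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:reward}.
\end{proof}

\begin{definition}[Distribution shift]
Let $\cQ=\cF+\cH^\alpha(\cX)$ and $1+\chi_\cQ^2(q,\mu)=\sup_{f\in\cQ}(\int f\,dq)^2/\|f\|_\mu^2$, with $0/0=0$. Set
\[
\kappa_{1,h}=\sqrt{1+\chi_\cQ^2(q_h^\pi,\mu_h)},\qquad
\kappa_{2,h}=\sqrt{1+\chi_\cQ^2(q_h^\pi,\eta_h)},\qquad
\kappa_i=\sum_{h=1}^H\kappa_{i,h}.
\]
We assume these are finite, since otherwise there is nothing to prove.
\end{definition}

The regression stage must be able to fit the learned reward under $\mu_h$. Either of the following conditions ensures this.

\begin{assumption}[Compatibility of the stages]\label{ass:compat}
One of the following holds.
\begin{enumerate}
\item[(a)] $\tN\le c_0N$. In this case put $\rho=0$.
\item[(b)] For some $\rho\ge1$ and all $h$, we have $\|r_h\|_{\cH^\alpha}\le c_0H$ and $\mu_h\le\rho^2\eta_h$.
\end{enumerate}
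\end{assumption}

Case (a) says that the reward network is no larger in order than the value network. It holds automatically in the regime that motivates \citet{li2024}, where $n\le K$, $\td\le d$ and $\ta\ge\alpha$.

\begin{theorem}[Evaluation error]\label{thm:main}
Under Assumptions~\ref{ass:pref}, \ref{ass:manifold}--\ref{ass:reward} and \ref{ass:compat},
\begin{equation}\label{eq:main}
\E|\hv^\pi-v^\pi|\lesssim H\kappa_1\,\varepsilon+(\rho\kappa_1+\kappa_2)\,\te .
\end{equation}
In particular, for the original network sizes ($D\lesssim\tN$) and $\rho\lesssim H$, the bound \eqref{eq:target} holds whenever
\begin{equation}\label{eq:star}
\frac{\beta}{d}\ \ge\ \frac{\ta}{\td}\cdot\frac{2\ta+\td}{2\ta+2\td}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{proposition}[Neither condition can be dropped]\label{prop:counter}
Fix $d,\td,\alpha,\ta,\beta$. Each of the following occurs for a sequence of problems on a fixed manifold, with $H=1$ and $\kappa_1,\kappa_2\le\sqrt2$, that satisfy Assumptions~\ref{ass:pref} and \ref{ass:manifold}--\ref{ass:reward} with $c_0=1$.
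\begin{enumerate}
\item[(i)] If $\beta/d<\ta/\td$ and $K$ is a sufficiently large fixed power of $n$, then $\E|\hv^\pi-v^\pi|\gtrsim(\tN\log^4n)^{-\beta/d}$ as $n\to\infty$, although Assumption~\ref{ass:compat}(a) holds. Hence \eqref{eq:target} fails whenever \eqref{eq:star} does.
\item[(ii)] With $r_1=0$, $n\ge K\to\infty$, and a suitable choice among the likelihood maximizers, $\E|\hv^\pi-v^\pi|\to1/2$. Hence \eqref{eq:target} fails without Assumption~\ref{ass:compat}, even under \eqref{eq:star}.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:counter}.
\end{proof}

\paragraph{(I) The smoothness of the feature.} Appendix A, Step (iii), of \citet{li2024} approximates $\psi_h$ to accuracy $\epsilon$ with about $\epsilon^{-\td/\ta}$ parameters. But the domain of $\psi_h$ has dimension $d$, so this count calls for $\beta/d\ge\ta/\td$. Condition \eqref{eq:star} is weaker, and by Proposition~\ref{prop:counter}(i) it is the exact threshold. For example, with $d=2$, $\td=1$ and $\beta=\ta=2$, the printed rate is $n^{-1/3}$, whereas the error can be $n^{-1/5}$ up to logarithms.

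\paragraph{(II) The two sampling distributions.} Appendix B of \citet{li2024} treats $r_h$ as $\alpha$-H\"older. It also applies the reward bound under $\mu_h$, although that bound was proved under $\eta_h$. Case (b) justifies these two steps, and we use it for nothing else. In case (a), no relation between $\mu_h$ and $\eta_h$ is needed, and the coefficient of the reward error falls from $H(\kappa_1+\kappa_2)$ to $\kappa_2$.

\section{Proof Sketch}

\paragraph{Proof outline for Theorem~\ref{thm:reward}.} On a bounded range, the expected excess log-loss is comparable, from above and below, to the squared reward error. Lemma~\ref{lem:erm} therefore bounds this error directly. The approximation error enters squared, whereas in the original proof it enters linearly. This accounts for the better exponent.

\paragraph{Proof outline for Theorem~\ref{thm:main}.} The same lemma shows that $\hQ_h$ is close in $L^2(\mu_h)$ to its regression target clipped to $[-H,H]$. Clipping can only move that target toward $Q_h$, so the absolute errors add along the horizon. To change measure, we note that the ratio defining $\chi_\cQ^2$ is scale invariant and that $\cQ$ contains a multiple of every polynomial. It therefore controls every continuous function (Lemma~\ref{lem:shift}), including absolute errors that do not belong to $\cQ$.

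\section{Conclusion}

Given ReLU approximation, the analysis of preference-based FQE needs one exponential-moment inequality, used twice, and the Bellman recursion. The resulting bound implies that of \citet{li2024} once the hypotheses implicit in their proof are supplied. It also identifies how smooth the reward feature must be for their rate to hold.

\begin{thebibliography}{99}\small

\bibitem[Barron(1991)]{barron1991}
A.~R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}. Kluwer, 1991.

\bibitem[Bartlett and Mendelson(2006)]{bartlett2006}
P.~L. Bartlett and S.~Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 2006.

\bibitem[Chen and Jiang(2019)]{chen2019}
J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.

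\bibitem[Chen et~al.(2022)]{chen2022}
M.~Chen, H.~Jiang, W.~Liao and T.~Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery. \emph{Information and Inference}, 11(4), 2022. Numbering follows arXiv:1908.01842.

\bibitem[Duan et~al.(2020)]{duan2020}
Y.~Duan, Z.~Jia and M.~Wang. Minimax-optimal off-policy evaluation with linear function approximation. \emph{ICML}, 2020.

\bibitem[Farrell et~al.(2021)]{farrell2021}
M.~H. Farrell, T.~Liang and S.~Misra. Deep neural networks for estimation and inference. \emph{Econometrica}, 89(1), 2021.

\bibitem[Ji et~al.(2023)]{ji2023}
X.~Ji, M.~Chen, M.~Wang and T.~Zhao. Sample complexity of nonparametric off-policy evaluation on low-dimensional manifolds using deep networks. \emph{ICLR}, 2023. arXiv:2206.02887.

\bibitem[Li et~al.(2024)]{li2024}
Z.~Li, X.~Ji, M.~Chen and M.~Wang. Policy evaluation for reinforcement learning from human feedback: a sample complexity analysis. \emph{AISTATS}, 2024. arXiv:2310.10556.

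\bibitem[Luo et~al.(2025)]{luo2025}
Y.~Luo, Y.~Ge, R.~Han and G.~Shen. Learning guarantee of reward modeling using deep neural networks. arXiv:2505.06601, 2025.

\bibitem[Munos and Szepesv\'ari(2008)]{munos2008}
R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 9, 2008.

\bibitem[Schmidt-Hieber(2020)]{schmidt2020}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48(4):1875--1897, 2020.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van der Laan and Kallus(2025)]{laan2025}
L.~van der Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

\bibitem[van Erven et~al.(2015)]{erven2015}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid and R.~C. Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.

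\bibitem[Wang et~al.(2024)]{wang2024}
J.~Wang, Z.~Qi and R.~K.~W. Wong. A fine-grained analysis of fitted Q-evaluation: beyond parametric models. \emph{ICML}, 2024.

\bibitem[Zhu et~al.(2023)]{zhu2023}
B.~Zhu, J.~Jiao and M.~I. Jordan. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. arXiv:2301.11270, 2023.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:reward}}\label{app:reward}

In the appendices, $\sP\ell$ denotes the mean of a function $\ell$ of one fresh observation. The three auxiliary lemmas are proved in Appendix~\ref{app:aux}.

\paragraph{Step (i): estimation.} Drop the index $h$. For $g\in\cG$ put $\bar g=g-g(x^f)$ and
\[
u_g=\big(\bar g(x^{(1)}),\bar g(x^{(2)})\big),\qquad
u=\big(r(x^{(1)}),r(x^{(2)})\big),\qquad
\Phi(z)=\log(1+e^{z_1}+e^{z_2}).
\]
Both vectors lie in $[-2,2]^2$. Encode the label as $y\in\{e_1,e_2,0\}$, so that $\E[y\mid x^{(1)},x^{(2)}]=\nabla\Phi(u)$. The estimator $\widehat g$ minimizes the empirical mean of the excess log-loss
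\[
\ell_g=\Phi(u_g)-\Phi(u)-y\cdot(u_g-u).
\]
Since $|\nabla\Phi-y|\le\sqrt2$, we have $|\ell_g|\le\sqrt2\,|u_g-u|\le6$ and $\|\ell_g-\ell_{g'}\|_\infty\le4\|g-g'\|_\infty$.

The Hessian of $\Phi$ is the covariance matrix of a law charging all three points $e_1,e_2,0$, so it is positive definite. By compactness, its eigenvalues on $[-2,2]^2$ lie between two positive absolute constants. Taylor's theorem gives
\[
\sP\ell_g\asymp\sP|u_g-u|^2=2\|\bar g-r\|_\eta^2,
\qquad\text{and hence}\qquad \sP\ell_g^2\lesssim\sP\ell_g .
\]
Apply Lemma~\ref{lem:erm}, using the net of $\cG$ from Lemma~\ref{lem:cover}. For every $g\in\cG$,
\[
\E\|\hr-r\|_\eta^2\lesssim\|\bar g-r\|_\eta^2+\frac{(\tN+D)\log^3n}{n}.
\]
As $r(x^f)=0$, we have $\|\bar g-r\|_\infty\le2\|g-r\|_\infty$. This proves the first inequality in \eqref{eq:reward}.

\paragraph{Step (ii): approximation.} Approximate $f$ and the coordinates of $\psi$ by networks $f^\circ$ and $\psi_i^\circ$ of size $\tN$, clipped to $[-1,1]$ and $[0,B']$ respectively. Then $f^\circ\circ\psi^\circ\in\cG$ for $C_1$ large. The partial derivatives of $f$ are bounded by $1$, so
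\[
\|f^\circ\circ\psi^\circ-r\|_\infty\le\|f^\circ-f\|_\infty+\sum_{i=1}^{\td}\|\psi_i^\circ-\psi_i\|_\infty
\lesssim\tN^{-\ta/\td}+\tN^{-\beta/d}.
\]
Since $\tN^{-\ta/\td}=(\tN/n)^{1/2}=n^{-\ta/(2\ta+\td)}$, the second inequality follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Pi$ denote clipping to $[-H,H]$, and put $T_h=\hr_h+\cP_h\hQ_{h+1}$. For real numbers $w$ and $t$,
\begin{equation}\label{eq:clip}
(\Pi w-\Pi t)^2\ \le\ (\Pi w-t)^2-(\Pi t-t)^2\ \le\ (w-t)^2 .
\end{equation}
The left inequality is $(\Pi w-\Pi t)(\Pi t-t)\ge0$. For the right one, either $\Pi w=\Pi t$, or $\Pi w$ lies between $w$ and $t$.

\paragraph{Step (i): one regression.} Fix $h$ and condition on the preference data, so that $\hr_h$ is a fixed function bounded by $2$. For $f,f'\in\cF$ and a transition $(x,s')$, define
\[
Y=\hr_h(x)+\int f'(s',a)\,\pi_{h+1}(da\mid s'),\qquad T=\hr_h+\cP_hf',
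\]
\[
\ell_{f,f'}=(f(x)-Y)^2-(\Pi T(x)-Y)^2 .
\]
Since $\E[Y\mid x]=T(x)$, the conditional mean of $\ell_{f,f'}$ is $(f-T)^2-(\Pi T-T)^2$. By \eqref{eq:clip}, whenever $f=\Pi w$,
\begin{equation}\label{eq:sandwich}
\|f-\Pi T\|_{\mu_h}^2\le\sP\ell_{f,f'}\le\|w-T\|_{\mu_h}^2 .
\end{equation}
The left inequality applies to every $f\in\cF$, since $f=\Pi f$.

As $|Y|\le3H$, factoring the difference of squares gives $|\ell_{f,f'}|\le8H|f-\Pi T|\le16H^2$. Hence $\sP\ell_{f,f'}^2\le64H^2\,\sP\ell_{f,f'}$. Moving $f$ and $f'$ by at most $\delta$ in supremum norm moves $\ell_{f,f'}$ by at most $32H\delta$. So these losses have a $(32H/K)$-net of size $\cN(\cF,1/K)^2$.

The function $\hQ_h$ minimizes the empirical mean of $\ell_{f,\hQ_{h+1}}$ over $f\in\cF$. Lemmas~\ref{lem:erm} and \ref{lem:cover}, together with \eqref{eq:sandwich}, give a random variable $\Delta$ with $\E\Delta\lesssim H^2\varepsilon^2$ such that
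\[
\|\hQ_h-\Pi T_h\|_{\mu_h}^2\le3\|w-T_h\|_{\mu_h}^2+\Delta
\qquad\text{for all $w$ with }\Pi w\in\cF .
\]

We choose $w$ using Assumption~\ref{ass:complete} and Section~\ref{sec:relu}. In case (a), $\hr_h$ is itself a network of size $N$, and we add to it a size-$N$ approximation of $\cP_h\hQ_{h+1}$. In case (b), we take a size-$N$ approximation of $r_h+\cP_h\hQ_{h+1}$. In both cases $\Pi w\in\cF$ for $C_2$ large, and
\[
\|w-T_h\|_{\mu_h}\le2c_0HN^{-\alpha/d}+\rho\|\hr_h-r_h\|_{\eta_h}.
\]
Now $N^{-\alpha/d}=K^{-\alpha/(2\alpha+d)}$. Averaging over the preference data and using Theorem~\ref{thm:reward}, we obtain
\begin{equation}\label{eq:onestep}
\E\|\hQ_h-\Pi T_h\|_{\mu_h}^2\lesssim(H\varepsilon+\rho\te)^2 .
\end{equation}

\paragraph{Step (ii): summing over the horizon.} The map $\Pi$ is $1$-Lipschitz and fixes $Q_h$, so $|\Pi T_h-Q_h|\le|T_h-Q_h|$. Therefore, pointwise,
\[
|\hQ_h-Q_h|\le|\hQ_h-\Pi T_h|+|\hr_h-r_h|+\cP_h|\hQ_{h+1}-Q_{h+1}|.
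\]
Integrate against $q_h^\pi$. The last term becomes $\int|\hQ_{h+1}-Q_{h+1}|\,dq_{h+1}^\pi$, which vanishes for $h=H$. The other two terms on the right are continuous, so Lemma~\ref{lem:shift} applies to them. Summing over $h$,
\[
|\hv^\pi-v^\pi|\le\sum_{h=1}^H\Big(\kappa_{1,h}\|\hQ_h-\Pi T_h\|_{\mu_h}+\kappa_{2,h}\|\hr_h-r_h\|_{\eta_h}\Big).
\]
Taking expectations and using \eqref{eq:onestep}, \eqref{eq:reward} and Jensen's inequality proves \eqref{eq:main}.

Finally, \eqref{eq:star} says exactly that $\tN^{-\beta/d}\le n^{-\ta/(2\ta+2\td)}$. If $D\lesssim\tN$, the rest of $\te$ is $\lesssim n^{-\ta/(2\ta+\td)}\log^{3/2}n\lesssim n^{-\ta/(2\ta+2\td)}$. With $\rho\lesssim H$, this gives \eqref{eq:target}. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

This appendix is not needed for the upper bounds. It uses the familiar device of separated bumps with random signs \citep[cf.][]{tsybakov2009}.

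\paragraph{The common construction.} Let $H=1$ and $\cX=\mathbb S^d\times\{-1,1\}\subset\R^{d+2}$, and drop the index $h$. All transitions lead to one fixed state. Then $\cP f$ is a constant in $[-1,1]$, and Assumption~\ref{ass:complete} holds.

Choose states $s_0,\dots,s_M$ at mutual distance at least $t\asymp M^{-1/d}$, and put $x^f=(s_0,1)$. Let $\xi$ be uniform on $s_1,\dots,s_M$ and let $\pi_0$ be uniform, so that $\mu$ is uniform on $2M$ points. For signs $\sigma_1,\dots,\sigma_M$, put $\zeta(s_j,a)=a\sigma_j$, and let $\pi^\pm$ play $\pm\sigma_j$ at $s_j$. Then $dq^{\pi^\pm}/d\mu=1\pm\zeta$, so $\kappa_1\le\sqrt2$ by Cauchy--Schwarz.

Given a class $\cC$ and $\delta>0$, put $\theta=\sqrt{2\log(4\cN(\cC,\delta))/M}$. For independent uniform signs and fixed $g$, Hoeffding's inequality gives
\[
\Pr\Big(\Big|\int\zeta g\,d\mu\Big|>\theta\|g\|_\mu\Big)\le2e^{-M\theta^2/2}.
\]
If $\theta\le1$, a union bound over a $\delta$-net shows that some choice of signs satisfies
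\begin{equation}\label{eq:signs}
\Big|\int\zeta g\,d\mu\Big|\le\theta\|g\|_\mu+2\delta\qquad\text{for all }g\in\cC .
\end{equation}

\paragraph{Part (i).} Take $\cC=\{\Pi\bar g:g\in\cG\}$, $\delta=2/n$ and $M=\lceil\tN\log^4n\rceil$. Lemma~\ref{lem:cover} gives $\theta\to0$. Fix signs satisfying \eqref{eq:signs}. Let $\phi:\R^{d+1}\to[0,1]$ be smooth and supported in the ball of radius $1/3$, with $\phi(0)=1$. Set $\eta=\mu$ and
\[
r(s,a)=A\sum_{j=1}^M\mathbf 1\{a=\sigma_j\}\,\phi\big((s-s_j)/t\big),\qquad A=cM^{-\beta/d}.
\]
The bumps are disjoint, so $\|r\|_{\cH^\beta}\lesssim At^{-\beta}$. For small $c$, Assumption~\ref{ass:reward} holds with $B'=1$, $\psi=(r,0,\dots,0)$ and $f(z)=z_1$. Also $r(x^f)=0$.

Because $\beta/d<\ta/\td$, we have $\tN\log^3n/n=o(A^2)$. The first inequality in \eqref{eq:reward}, with $g=0$, then gives $\E\|\hr\|_\mu\lesssim A$. If $K$ is a sufficiently large power of $n$, case (a) holds and \eqref{eq:onestep} gives $\E\|\hQ-\Pi\hr\|_\mu=o(A)$.

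Neither optimization problem involves the target policy, so $\pi^+$ and $\pi^-$ share the same $\hQ$. By \eqref{eq:signs},
\[
\E|\hv^{\pi^+}-\hv^{\pi^-}|=2\,\E\Big|\int\zeta\hQ\,d\mu\Big|
\le2\,\E\|\hQ-\Pi\hr\|_\mu+2\theta\,\E\|\hr\|_\mu+8/n=o(A).
\]
But $v^{\pi^+}-v^{\pi^-}=A$. For large $n$, one of the two policies therefore has expected error at least $A/3$. If \eqref{eq:star} fails, then $\beta/d<\ta/\td$, and $A$ exceeds the right side of \eqref{eq:target} by a positive power of $n$.

\paragraph{Part (ii).} Take $\cC=\cF$, $\delta=1/K$ and $M=\lceil N\log^4K\rceil=o(K)$. Again $\theta\to0$, and we fix signs satisfying \eqref{eq:signs}. Let $r=0$, $\pi=\pi^-$ and $\eta=q^{\pi^-}$, so that $\kappa_2=1$.

Choose $n\ge K$ so large that $\cG$ realizes every assignment of values in $[-1,1]$ to $x^f$ and the support of $\mu$. This is possible by piecewise linear interpolation along a direction that separates these $2M+1$ points.

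The likelihood does not involve the points where $\zeta=1$. Hence some maximizer $\widehat g$ equals $\widehat g(x^f)+\iota$ at all of them, where $\iota\in\{-1,1\}$ is chosen to keep this value in $[-1,1]$. By \eqref{eq:reward}, $\|\hr\|_\eta\to0$ in probability. Thus $\|\hr-\iota(1+\zeta)/2\|_\mu\to0$ in probability.

The empirical law of the $K$ regression inputs has expected total variation distance at most $\sqrt{2M/K}\to0$ from $\mu$, and the losses are bounded. Comparing $\hQ$ with the constant $\iota/2\in\cF$ therefore gives
\[
\tfrac14+o_P(1)\ \ge\ \|\hQ-\iota(1+\zeta)/2\|_\mu^2
\ =\ \|\hQ-\iota/2\|_\mu^2+\tfrac14-\iota\int\zeta\hQ\,d\mu .
\]
The last integral tends to zero by \eqref{eq:signs}. So $|\hv^\pi-\iota/2|\le\sqrt2\,\|\hQ-\iota/2\|_\mu\to0$ in probability. Since $v^\pi=0$ and $|\hv^\pi|\le1$, the expected error tends to $1/2$, while the right side of \eqref{eq:target} tends to zero. \qed

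\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Comparison of empirical risks]\label{lem:erm}
Let $\sP_m$ be the empirical law of $m$ i.i.d.\ samples from $\sP$. Let $\cL$ be a class of functions with $|\ell|\le b$ and $\sP\ell^2\le b\,\sP\ell$ for all $\ell\in\cL$. There is a random variable $\Delta$ with
\[
\E\Delta\le\frac{8b\log(2\cN(\cL,\delta))}{m}+10\delta
\]
such that, simultaneously for all $\ell,\ell'\in\cL$, the inequality $\sP_m\ell\le\sP_m\ell'$ implies $\sP\ell\le3\sP\ell'+\Delta$.
\end{lemma}
\begin{proof}
Put $\lambda=1/(2b)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\sP e^{\pm\lambda\ell}\le\exp(\pm\lambda\sP\ell+\lambda\sP\ell/2)$. By independence,
\[
\E\exp\Big(m\lambda\big[\pm(\sP_m\ell-\sP\ell)-\tfrac12\sP\ell\big]\Big)\le1 .
\]
Let $Z$ be the maximum of $|\sP_m\ell-\sP\ell|-\frac12\sP\ell$ over a smallest $\delta$-net. Summing over the net and both signs, and applying Jensen's inequality, gives $m\lambda\,\E Z\le\log(2\cN(\cL,\delta))$. With $\Delta=4Z+10\delta$, every $\ell\in\cL$ satisfies $|\sP_m\ell-\sP\ell|\le\frac12\sP\ell+\frac14\Delta$. If $\sP_m\ell\le\sP_m\ell'$, then
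\[
\tfrac12\sP\ell-\tfrac14\Delta\le\sP_m\ell\le\sP_m\ell'\le\tfrac32\sP\ell'+\tfrac14\Delta .\qedhere
\]
\end{proof}

\begin{lemma}[Change of measure]\label{lem:shift}
If $\chi_\cQ^2(q,\mu)<\infty$, then every continuous $g:\cX\to\R$ satisfies $|\int g\,dq|\le\sqrt{1+\chi_\cQ^2(q,\mu)}\,\|g\|_\mu$.
\end{lemma}
\begin{proof}
The inequality holds on $\cQ$ by definition, and $\cQ\supset\cH^\alpha(\cX)$ because $0\in\cF$. It is preserved by scaling, so it holds for all polynomials. It is preserved by uniform limits, so the Weierstrass theorem finishes the proof.
\end{proof}

\begin{lemma}[Covering numbers]\label{lem:cover}
We have $\log\cN(\cF,1/K)\lesssim(N+D)\log^3K$ and $\log\cN(\cG,1/n)\lesssim(\tN+D)\log^3n$.
\end{lemma}
\begin{proof}
Consider $\cE=\cE(R,\tau,L,p,I)$ with $\tau\ge1$. Put $\Gamma=(p+1)\tau$ and $B_1=\max\{B,1\}$. The entries of layer $j$ are bounded by $B_1\Gamma^j$. Round all parameters toward zero to multiples of $t$. The resulting error $e_j$ in layer $j$ satisfies $e_j\le\Gamma e_{j-1}+tB_1\Gamma^j$, so $e_L\le tLB_1\Gamma^L$.

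Take $t=\delta/(2LB_1\Gamma^L)$ with $\delta\le1$. Two networks with the same rounding are then within $\delta$ of each other, so one member of $\cE$ for each rounding that occurs gives a $\delta$-net. A rounding is specified by $I$ positions and values, so there are at most $[Lp(p+1)(2\tau/t+1)]^I$ of them. Hence $\log\cN(\cE,\delta)\lesssim I\,(L\log2p+\log(1/\delta))$. Substituting the sizes of $\cF$ and $\cG$ gives the claim.
\end{proof}

\end{document}
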